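\documentclass[11pt,oneside]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{example}{{\bf Example}}
\newtheorem{remark}{{\bf Remark}}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\N{\mathbb N}
\def\g{\mathfrak g}
\def\cA{\mathcal A}
\def\cS{\mathcal S}
\def\cK{\mathcal K}
\def\cO{\mathcal O}
\def\eps{\varepsilon}
\def\va{\varphi}
\def\1{\mathbf 1}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\centerline{\textbf{NON-RANDOMIZED LIMIT THEOREMS}}
\vskip0.2cm
\centerline{\textbf{FOR ERGODIC RANDOM FIELDS ON CONNECTED KAZHDAN}}
\vskip0.2cm
\centerline{\textbf{LIE GROUPS WITHOUT COMPACT QUOTIENTS}}
\vskip0.8cm
\begin{center}
Claude\\
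Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the connected Lie groups which contain one non-random sequence of points such that every ergodic homogeneous random field with finite variance, observed at these points, obeys the classical CLT centered at its true mean. They are exactly the groups with Kazhdan's property (T) and without nontrivial compact quotients; $SL_3(\R)$ is an example. On these groups a single sequence also gives the strong law for integrable fields, the invariance principle for square integrable fields, the Glivenko--Cantelli theorem and, for continuous distribution functions, convergence to the Brownian bridge. No smoothness of the field is assumed. On a connected semisimple Lie group without compact factors, a single sequence gives these theorems for all actions with a spectral gap.
\end{abstract}

\section{Preliminaries}

\subsection{Short review of the article}

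Davydov and Tempelman \cite{DT}, continuing \cite{T}, observe an ergodic homogeneous field on $\Z^m$ or $\R^m$ at $k_n$ random points of a large set. They obtain the CLT, the invariance principle, and the Glivenko--Cantelli and Kolmogorov theorems without mixing conditions. In their results the Gaussian fluctuations come from the auxiliary randomness, and the sums are centered at a spatial average $M_n$. To center at the mean $\mu$ they need $k_n^{1/2}(M_n-\mu)\to0$, which no sequence $k_n\to\infty$ ensures for all fields. In their last appendix they note that the randomized CLT carries over to other groups.

We ask on which groups both the randomization and the extra condition can be removed, and we answer this question for connected Lie groups. Here is a special case.

\medskip
\emph{There are matrices $g_1,g_2,\ldots\in SL_3(\R)$ such that for every ergodic probability preserving action of $SL_3(\R)$ and every real $f\in L^2$}
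$$
\frac1{\sqrt n}\sum_{i=1}^n\big(f(g_i^{-1}\omega)-Ef\big)\Longrightarrow N(0,\Var f).
$$

The main theorems are stated in Subsection \ref{main}. In \S\ref{constr} we construct the points, and in \S\ref{ineq} we prove the inequalities which replace independence. The CLT and the invariance principle are the subject of \S\ref{clt}, which opens with a discussion of earlier work. Empirical distributions are treated in \S\ref{emp}, and the classification of groups is completed in \S\ref{groups}.

\subsection{Random fields}

The ``time'' set is a nontrivial connected Lie group $G$. An \emph{action} is a jointly measurable, measure preserving action of $G$ on a standard probability space $(\Omega,\mathcal F,P)$. We write $\pi(g)f(\omega):=f(g^{-1}\omega)$. A measurable function $f:\Omega\to\R^l$ generates the field
$$X(g):=\pi(g)f,\qquad g\in G,$$
which is homogeneous with respect to left translations. The field is \emph{ergodic} if it is generated by an ergodic action. This includes ergodic invariant fields on the spaces $G/K$, $K$ compact.

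Let $L^2_0$ be the space of square integrable functions with mean zero. An action has a \emph{spectral gap} if there is no sequence of unit vectors $f_j\in L^2_0$ with $\|\pi(g)f_j-f_j\|_2\to0$ uniformly on compact sets. Fix a symmetric probability measure $\beta$ on $G$ whose density is continuous, compactly supported and positive at the identity. Put $\pi(\beta):=\int\pi(g)\beta(dg)$. An action has a spectral gap if and only if $\|\pi(\beta)\|_{L^2_0}<1$ \cite[Proposition 3.4]{Be}. We denote by $\cA_N$ the class of actions with $\|\pi(\beta)\|_{L^2_0}\le1-2^{-N}$.

The group has \emph{property (T)}, or is a \emph{Kazhdan group}, if each of its unitary representations with almost invariant vectors has a nonzero invariant vector. Every ergodic action of such a group has a spectral gap.

\subsection{Sampling schemes and main theorems}\label{main}

Given a sequence $(g_i)$ in $G$ and a finite set $I\subset\N=\{1,2,\ldots\}$, put
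$$
U_i:=\pi(g_i),\qquad S_If:=\sum_{i\in I}(U_if-Ef),\qquad S_n:=S_{\{1,\ldots,n\}}.
$$
For $f$ with values in $\R^l$, let $F$ be its distribution function and $F_n$ the empirical distribution function of $X(g_1),\ldots,X(g_n)$.

\begin{definition}
The sequence $(g_i)$ is \emph{classical} for an action if the following statements hold.

(A) For each $f\in L^1$, $n^{-1}S_nf\to0$ a.s. For each measurable $f:\Omega\to\R^l$, $\sup_x|F_n(x)-F(x)|\to0$ a.s.

(B) For each real $f\in L^2$ with variance $\sigma^2$, $n^{-1}E(S_nf)^2\to\sigma^2$. The broken lines with vertices $(j/n,\,n^{-1/2}S_jf)$, $0\le j\le n$, converge in distribution in $C[0,1]$ to $\sigma W$, where $W$ is the standard Wiener process.

(C) For each $f:\Omega\to\R^l$ with continuous $F$, the processes $\sqrt n(F_n-F)$ converge in distribution in $\ell^\infty(\R^l)$ to the centered Gaussian field with covariance $F(x\wedge y)-F(x)F(y)$.
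\end{definition}

\begin{theorem}\label{T1}
Let $G$ be a connected semisimple Lie group without compact factors. There is a sequence in $G$ which is classical for every action with a spectral gap. For an action without a spectral gap no sequence is classical.
\end{theorem}

For instance, the theorem applies to all functions on $SL_2(\R)/SL_2(\Z)$ which satisfy the conditions in (A)--(C).

\begin{definition}
A \emph{sampling scheme} is an array $\tau_{n,i}$, $1\le i\le k_n$, $k_n\to\infty$, of $G$-valued random variables, taken independent of the field. It is \emph{universal} if for every real ergodic field with mean $\mu$ and variance $\sigma^2<\infty$
\begin{equation}\label{univ}
k_n^{-1/2}\sum_{i=1}^{k_n}(X(\tau_{n,i})-\mu)\Longrightarrow N(0,\sigma^2)
\end{equation}
with respect to the joint distribution of $X$ and $\tau$.
\end{definition}

\begin{theorem}\label{T2}
Let $G$ be a nontrivial connected Lie group.

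1. If $G$ does not have property (T), there is no universal scheme.

2. If $G$ has property (T) and a nontrivial compact quotient, there is a universal scheme, but no non-random one.

3. If $G$ has property (T) and no nontrivial compact quotient, there is a non-random sequence which is classical for every ergodic action.
\end{theorem}

\begin{example}
The groups $\R^m$ and $SL_2(\R)$ belong to the first case, and $SO(3)\times SL_3(\R)$ to the second. The groups $SL_m(\R)$ and $SL_m(\R)\ltimes\R^m$ for $m\ge3$, and $Sp(m,1)$ for $m\ge2$, belong to the third.
\end{example}

Statements 1 and 2 are short consequences of known ideas. The main work is the proof of Theorem \ref{T1}, which gives Statement 3.

\subsection{Notation and quoted results}

We denote by $\g$ the Lie algebra of $G$ and by $d$ its dimension. We fix a Euclidean norm on $\g$, and $B_R$ is the ball of radius $R$ about $0$. The Fourier transform of a distribution $\kappa$ on $\g$ is $\hat\kappa(\xi):=\int e^{i\xi(y)}\kappa(y)dy$, $\xi\in\g^*$. The norm on $L^p(\g)$ of the Fourier multiplier with symbol $m$ is $\|m\|_{M_p}$; always $1<p<\infty$.

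For a given action, $\cS_L$ is the set of complex functions $f$ such that
$$\|f\|_2\le L,\qquad\|\pi(\exp y)f-f\|_2\le L|y|\quad(y\in\g).$$
We call \emph{smooth} the finite sums of functions $\int\psi(g)\pi(g)f_0\,dg$, where $\psi\in C_c^\infty(G)$ and $f_0$ is bounded. They are dense in $L^p$, and each belongs to some $\cS_L$.

We use the following facts.

\smallskip
(F1) \emph{Let $u,u^\sharp\in\g$ and $[u,u^\sharp]=u$. In a unitary representation of $G$, a vector fixed by $\exp(\R u)$ is fixed by the connected subgroup whose Lie algebra is the ideal generated by $u$.} This is a case of Moore's theorem \cite{Mo}, which gives the conclusion for the smallest ideal modulo which $\Ad(\exp\R u)$ is relatively compact. That ideal contains $u$, because
\begin{equation}\label{ad}
\Ad(\exp tu)u^\sharp=u^\sharp+tu.
\end{equation}

(F2) (Marcinkiewicz; see \cite[Ch.~IV, \S6]{St}.) \emph{If $m$ is smooth on $\R^d\setminus\{0\}$ and $|\xi^\alpha\partial^\alpha m(\xi)|\le a$ for all $\alpha\in\{0,1\}^d$, then $\|m\|_{M_p}\le C_{p,d}\,a$.}

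(F3) (Calder\'on--Zygmund \cite{CZ1,CZ2}.) \emph{Let $K(y,w)$ be homogeneous of degree $-d$ in $w$. Suppose that on the unit sphere each $K(y,\cdot)$ has mean zero and $C^{2d}$-norm at most $a$. Then the operators $F\mapsto\int_{s<|w|<t}K(y,w)F(y+w)dw$ have norm at most $C_{p,d}\,a$ on $L^p(\R^d)$, for all $0<s<t$.}

(F4) (See \cite{BHV}.) \emph{Property (T) passes to quotients. A solvable group with (T) is compact. A connected semisimple Lie group has (T) if and only if its Lie algebra has no simple factor $\mathfrak{so}(m,1)$ or $\mathfrak{su}(m,1)$. If $G$ does not have (T), it has a unitary representation on a separable space with almost invariant vectors and no nonzero finite dimensional subrepresentation} \cite{BV}. \emph{The Gaussian action of an orthogonal representation without nonzero finite dimensional subrepresentations is ergodic.}

\section{Construction of the sampling points}\label{constr}

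In \S\S\ref{constr}--\ref{emp} the group $G$ is semisimple without compact factors. Each simple factor of $\g$ contains a nonzero restricted root vector. Let $u_0$ be a sum of such vectors, one from each factor, and let $\cO:=\Ad(G)u_0$. The linear span of $\cO$ is the ideal generated by $u_0$, that is, $\g$. For each $u\in\cO$ there is $u^\sharp$ with $[u,u^\sharp]=u$.

The points will be $g_i=\exp(t_iu_i)$, with $u_i\in\cO$ and rapidly growing $t_i$. The idea is to split a function according to its frequencies $\xi\in\g^*$ along the orbits of $G$. On low frequencies $U_i$ is mixing. A high frequency either lies near the hyperplane $\xi(u_i)=0$ or is carried near it by $g_i$. We place these hyperplanes so that their neighborhoods satisfy a Littlewood--Paley inequality.

\subsection{Uniform mixing}

The first lemma is a weak form of the well known uniform decay of matrix coefficients (see \cite{Co}). We include a proof which allows an arbitrary center.

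\begin{lemma}\label{mix}
Fix $u\in\cO$, $N$ and $L$. Then $\Cov(\pi(\exp tu)f,h)\to0$ as $t\to\infty$, uniformly over the actions in $\cA_N$ and over $f,h\in\cS_L$.
\end{lemma}

\begin{proof}
We may assume that $Ef=Eh=0$. Put $h^R:=R^{-1}\int_0^R\pi(\exp su)h\,ds$. We show first that $\|h^R\|_2\to0$ uniformly as $R\to\infty$.

Otherwise there are actions $\pi_j$ in $\cA_N$, centered $h_j\in\cS_L$ and $R_j\to\infty$ with $\|h_j^{R_j}\|_2\ge\delta>0$. The positive definite functions $\psi_j(g):=\langle\pi_j(g)h_j,h_j\rangle$ are bounded and equicontinuous. So we may assume that they converge, uniformly on compact sets, to a coefficient $\psi(g)=\langle\pi_\infty(g)v,v\rangle$ of a unitary representation. The spectral measures of $s\mapsto\psi_j(\exp su)$ converge weakly to that of $s\mapsto\psi(\exp su)$. The limit gives mass at least $\delta^2$ to each interval $[-\eps,\eps]$, hence to $\{0\}$. By (F1), the projection of $v$ onto the $G$-invariant vectors has norm at least $\delta$. Therefore for every $m$
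$$
\delta^2\le\int\psi\,d\beta^{*2m}=\lim_j\int\psi_j\,d\beta^{*2m}\le L^2(1-2^{-N})^{2m},
$$
which is impossible.

Now let $g=\exp tu$ and $0\le s\le R$. By \eqref{ad},
$$a:=\exp\big(s(u+u^\sharp/t)\big)=g\exp(su^\sharp/t)g^{-1}.$$
Hence
$$
\langle\pi(g)f,h\rangle=\langle\pi(g)\pi(\exp(su^\sharp/t))f,\pi(a)h\rangle
=\langle\pi(g)f,\pi(\exp su)h\rangle+O(1/t),
$$
where the constant depends only on $u,u^\sharp,R,L$. Averaging over $s$ gives $|\langle\pi(g)f,h\rangle|\le L\|h^R\|_2+O(1/t)$. Let $t\to\infty$ and then $R\to\infty$.
\end{proof}

\subsection{Transference of multipliers}

Fix a radial, radially non-increasing function $\chi\in C_c^\infty(\g)$ equal to $1$ near $0$. Let $\cK$ be the class of distributions
\begin{equation}\label{ker}
\kappa=c\,\delta_0+{\rm p.v.}\,K\chi+\psi,
\end{equation}
where $\psi\in C_c^\infty(\g)$, and $K$ is smooth outside $0$, homogeneous of degree $-d$, and has mean zero on the unit sphere.

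For an invertible linear map $A$ the function $K(A\,\cdot)$ also has mean zero on the sphere. Indeed, its integral over $\{1<|Aw|<R\}$ vanishes, so its integral over $\{1<|w|<R\}$ stays bounded as $R\to\infty$. It follows that $\cK$ is invariant under invertible linear maps; a change in the shape of the excluded neighborhood of $0$ only changes $c$.

For $r>0$ and smooth $f$ put
$$\pi_r(\kappa)f:=\int\kappa(z)\,\pi(\exp rz)f\,dz.$$
This function is again smooth. If $\kappa$ is real and even, then $\pi_r(\kappa)$ is symmetric. Directly from the definition,
\begin{gather}
\pi(g)\pi_r(\kappa)\pi(g)^{-1}=\pi_r(\kappa^g),\quad\text{where }\kappa^g\in\cK,\ \ \widehat{\kappa^g}(\xi)=\hat\kappa(\xi\circ\Ad g),\label{conj}\\
\|\pi_r(\kappa)f-\hat\kappa(0)f\|_2\le C(\kappa)Lr\qquad(f\in\cS_L).\label{low}
\end{gather}

The next lemma is a local, noncommutative version of Calder\'on's transference argument \cite{Ca}.

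\begin{lemma}\label{transf}
Let $\kappa_1,\ldots,\kappa_q\in\cK$, $1<p<\infty$ and $\eps>0$. There is $r_0>0$ such that for every action, all $r_j\in(0,r_0]$ and all $|c_j|\le1$
\begin{gather}
\Big\|\sum_jc_j\pi_{r_j}(\kappa_j)\Big\|_{L^p\to L^p}\le\Big\|\sum_jc_j\hat\kappa_j(r_j\,\cdot)\Big\|_{M_p}+\eps,\label{tr1}\\
\|\pi_{r_1}(\kappa_1)\pi_{r_2}(\kappa_2)\|_{L^p\to L^p}\le\|\hat\kappa_1(r_1\,\cdot)\hat\kappa_2(r_2\,\cdot)\|_{M_p}+\eps.\label{tr2}
\end{gather}
\end{lemma}

\begin{proof}
Let $B_\rho$ contain the supports of all the terms in the decompositions \eqref{ker} of the $\kappa_j$. For $y,z$ in a bounded set and small $r$ put
$$y\circ z:=r^{-1}\log(\exp ry\,\exp rz).$$
This function is smooth in $(r,y,z)$ and equals $y+z$ at $r=0$. Let $\kappa$ be one of the $\kappa_j$ and $0<s\le1$. For a smooth function $F$ on $\g$ define
$$T_rF(y):=\int s^{-d}\kappa(z/s)F(y\circ z)\,dz.$$
Thus $T_0$ is the multiplier with symbol $\hat\kappa(s\,\cdot)$.

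{\bf Step 1.} For each $R$ and all small $r$, uniformly in $s$,
\begin{equation}\label{pert}
\|T_rF-T_0F\|_{L^p(B_R)}\le C_R\,r\,\|F\|_{L^p(B_{R+2\rho})}.
\end{equation}

To see this, write $y\circ z=y+w$, that is, $z=\Phi(w):=(-y)\circ(y+w)$. We have $\Phi(0)=0$, and $\Phi(w)=w$ when $r=0$. Therefore, with $A:=\Phi'(0)$,
$$A=I+O(r),\qquad\Phi(w)=Aw+O(r|w|^2),\qquad\Phi'(w)=A+O(r|w|).$$
We treat the three terms of \eqref{ker} separately. The term $c\delta_0$ contributes nothing to $T_r-T_0$. For the term $\psi$, the kernel of $T_r$ in the variable $w$ is $s^{-d}\psi(\Phi(w)/s)\det\Phi'(w)$. It differs from $s^{-d}\psi(w/s)$ by at most $Crs^{-d}\1_{\{|w|\le2\rho s\}}$.

For the singular term the kernel is $K(\Phi(w))\chi(\Phi(w)/s)\det\Phi'(w)$. Note that $\chi(\Phi(w)/s)-\chi(w/s)$ is $O(r)$ and vanishes unless $|w|$ is comparable to $s$. Hence this kernel differs from $K(Aw)\chi(w/s)\det A$ by at most
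$$Cr\,(|w|^{1-d}+s^{-d})\1_{\{|w|\le2\rho s\}}.$$
Both majorants are independent of $y\in B_R$ and have integral $O(r)$. By Minkowski's inequality, the corresponding operators satisfy \eqref{pert}.

The kernel $K(Aw)\det A-K(w)$, $y\in B_R$, satisfies the assumptions of (F3) with $a=O(r)$, and $\chi(w/s)$ is an average of indicators of balls. So the operator given by their product satisfies \eqref{pert} too. Finally, the regions $\{|z|>\delta\}$ and $\{|w|>\delta\}$ differ inside the shell $\{||w|-\delta|\le Cr\delta\}$. The two principal values therefore differ by at most $Cr|F(y)|$. This proves \eqref{pert}.

{\bf Step 2.} Let $r_j=s_jr$ with $s_j\le1$. For smooth $f$ consider its lift $F_\omega(y):=(\pi(\exp ry)f)(\omega)$. The lift of $\pi_{r_j}(\kappa_j)f$ is $T_rF_\omega$, where $T_r$ is formed with $\kappa_j$ and $s_j$. By homogeneity, $E\|F_\omega\|^p_{L^p(B_R)}=|B_R|\,\|f\|_p^p$.

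Let $V$ be the operator on the left of \eqref{tr1} or \eqref{tr2}, and $m$ the symbol on the right. The number $\|m\|_{M_p}$ is invariant under dilations of $m$, and it is bounded uniformly in $r_j,c_j$. The values of $T_0F$ on $B_R$ depend only on the values of $F$ on $B_{R+\rho}$. So \eqref{pert}, applied to each summand or factor, gives
$$|B_R|^{1/p}\|Vf\|_p\le(\|m\|_{M_p}+C_R'r)\,|B_{R+4\rho}|^{1/p}\|f\|_p.$$
It remains to choose $R$ large and then $r_0=r$ small.
\end{proof}

\subsection{Lacunary directions}

Fix an even probability density $\va\in C_c^\infty(\g)$. The following lemma is modelled on the Littlewood--Paley inequality for lacunary sectors in the plane (cf.\ \cite{NSW}).

\begin{lemma}\label{cones}
There are $u_i\in\cO$ and smooth even functions $\theta_i:\g^*\setminus\{0\}\to[0,1]$, homogeneous of degree $0$ $(i\in\N)$, with the following properties.

a) For each $i$ and all sufficiently large $t$,
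$$(1-\theta_i(\xi))\big(1-\theta_i(\xi\circ\Ad\exp tu_i)\big)=0\qquad(\xi\ne0).$$

b) For each decreasing sequence $r_i>0$ and each finitely supported sequence with $|c_i|\le1$,
$$
\Big\|\sum_ic_i\big[\hat\va(r_{i+1}\xi)-\hat\va(r_i\xi)+\theta_i(\xi)(1-\hat\va(r_{i+1}\xi))\big]\Big\|_{M_p}\le C_p,
$$
where $C_p$ does not depend on these sequences.
\end{lemma}

\begin{proof}
By analyticity, a linear functional which vanishes on $\{\Ad(\exp y)u_0:y\in\g\}$ vanishes on $\cO$. So this set contains a basis $\Ad(\exp y_j)u_0$, $1\le j\le d$. Draw a polynomial curve $y(s)$ through the points $y_j$ and put $u(s):=\Ad(\exp y(s))u_0$.

The analytic functions $s\mapsto\xi(u(s))$, $\xi\in\g^*$, form a space of dimension $d$. By Gaussian elimination it has a basis with distinct orders of vanishing $n_1<\dots<n_d$ at $0$. In the corresponding coordinates $\xi_1,\ldots,\xi_d$ on $\g^*$,
$$\xi(u(s))=\sum_{j=1}^da_j(s)s^{n_j}\xi_j,\qquad a_j(0)=1.$$
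Choose $s_0>0$ such that $1/2\le a_j\le2$ on $[0,s_0]$. Put $s_i:=2^{-i}s_0$ and $u_i:=u(s_i)$.

For $\zeta\in\R^d\setminus\{0\}$ let $q(\zeta)$ be the ratio of the second largest of the numbers $|\zeta_j|$ to the largest. Take a smooth even function $\theta$ with values in $[0,1]$, homogeneous of degree $0$, equal to $1$ where $q\ge1/(5d)$ and to $0$ where $q\le1/(10d)$. Define
$$\theta_i(\xi):=\theta(s_i^{n_1}\xi_1,\ldots,s_i^{n_d}\xi_d).$$

a) If $\xi\ne0$ and $\xi(u_i)=0$, the argument of $\theta$ has $q\ge1/(4d)$. So $\theta_i=1$ in a conic neighborhood of this hyperplane. Hence there is $b>0$ such that $\theta_i(\xi)<1$ implies $|\xi(u_i)|\ge b|\xi|$. Let $\xi':=\xi\circ\Ad\exp tu_i$. Then $\xi'(u_i)=\xi(u_i)$ and $(\xi'-\xi)(u_i^\sharp)=t\xi(u_i)$. If both $\theta_i(\xi)<1$ and $\theta_i(\xi')<1$, then $\xi(u_i)\neq 0$ and
$$t|\xi(u_i)|\le|u_i^\sharp|(|\xi|+|\xi'|)\le2b^{-1}|u_i^\sharp|\,|\xi(u_i)|.$$
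This is impossible for $t>2|u_i^\sharp|/b$.

b) We verify the assumption of (F2). On the support of $\theta_i$ there are $j\ne j'$ for which $\xi_j\xi_{j'}\ne0$ and $s_i^{n_j-n_{j'}}|\xi_j/\xi_{j'}|\in[1/(10d),10d]$. Hence each $\xi$ lies in at most $C(d)$ of these supports. The operators $\xi^\alpha\partial^\alpha$ commute with dilations of the coordinates. So $\xi^\alpha\partial^\alpha\theta_i$ and $\xi^\alpha\partial^\alpha[\hat\va(r\xi)]$ are bounded uniformly in $i$ and $r$. This gives the required bounds for the terms containing $\theta_i$.

The sum of the other terms is $\int_0^\infty c(r)\psi(r\xi)\,dr/r$, where $|c(r)|\le1$ and $\psi(\xi)=\xi\cdot\nabla\hat\va(\xi)$. It satisfies the bounds because each $\xi^\alpha\partial^\alpha\psi$ is a Schwartz function vanishing at $0$.
\end{proof}

\subsection{Choice of the points}

Divide $\N$ into the blocks $J_N:=\{2^N,\ldots,2^{N+1}-1\}$, $N\ge0$.

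\begin{proposition}\label{key}
There are numbers $t_i$ and a constant $C$ such that the points $g_i:=\exp(t_iu_i)$ have the following properties, for every $N$ and every action in $\cA_N$.

a) Let $L_i:=i(1+\sum_{j<i}\|\Ad g_j^{-1}\|)$. Then
\begin{equation}\label{cov}
|\Cov(U_if,h)|\le4^{-i}\qquad(i\in J_N,\ f,h\in\cS_{L_i}).
\end{equation}

b) There are real self-adjoint operators $Q_i$, $i\in J_N$, such that
\begin{gather}
\Big\|\sum_{i\in J_N}c_iQ_i\Big\|_{L^p\to L^p}\le C\qquad(|c_i|\le1,\ p=4/3,\,2,\,4),\label{uncond}\\
\|(1-Q_i)U_i(1-Q_i)f\|_2\le9\cdot2^{-N}\|f\|_2\qquad(f\in L^2_0).\label{pp}
\end{gather}
\end{proposition}

\begin{proof}
Let $k=2^N$ and $\eps=1/k$, and suppose that $t_j$, $j<k$, have been chosen.

{\bf Step 1. Kernels.} Let $i\in J_N$. The function $1-\theta_i$ is the Fourier transform of a real even distribution $D=c\delta_0+{\rm p.v.}\,K$, with $K$ as in \eqref{ker} \cite[Ch.~III, \S3.5]{St}. The function $D*\va$ is smooth, and $D-D*\va=O(|y|^{-d-1})$ at infinity. Multiplying $D-D*\va$ by a wide radial cutoff, we get a real even $\eta_i\in\cK$ such that
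\begin{equation}\label{eta}
\hat\eta_i=(1-\theta_i)(1-\hat\va)+\hat e_i,\qquad\|e_i\|_{L^1(\g)}\le\eps.
\end{equation}
In particular, $|\hat\eta_i|\le3$ everywhere, and $|\hat\eta_i|\le\eps$ at $0$ and wherever $\theta_i=1$.

{\bf Step 2. Operators.} Put $\Lambda_r:=\pi_r(\va)$. For small $r$ this is integration against a smooth compactly supported density on $G$. So $\Lambda_r$ maps the unit ball of $L^2$ into $\cS_{L(r)}$, where $L(r)$ does not depend on the action. For $r_k>r_{k+1}>\dots>r_{2k}>0$ define
$$H_i:=\pi_{r_{i+1}}(\eta_i),\qquad Q_i:=1-\Lambda_{r_i}-H_i.$$
By \eqref{eta}, the symbol corresponding to $\sum c_iQ_i$ differs from the function in Lemma \ref{cones}b) by a multiplier of norm at most $k\eps=1$. By \eqref{tr1} we can fix $r_k$ so small that \eqref{uncond} holds with the constant $C_p+2$, however the smaller radii are chosen. (The radii are chosen anew in each block.)

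{\bf Step 3. Parameters.} We choose $t_k,r_{k+1},t_{k+1},\ldots,t_{2k-1},r_{2k}$ in this order. Let $r_i$ be known. By Lemmas \ref{mix} and \ref{cones} we can take $t_i$ so large that the identity of Lemma \ref{cones}a) holds and, for all actions in $\cA_N$, we have \eqref{cov} and
$$\|\Lambda_{r_i}U_i\Lambda_{r_i}\|_{L^2_0}\le\eps.$$
The operators $U_i^{\pm1}\Lambda_{r_i}$ map the unit ball of $L^2$ into a set $\cS_L$ with $L$ independent of the action. So \eqref{low} and passage to the adjoint give, for small $r_{i+1}$,
$$\|H_iU_i\Lambda_{r_i}\|\le2\eps,\qquad\|\Lambda_{r_i}U_iH_i\|\le2\eps.$$
Here and below the operator norms are those on $L^2$. By \eqref{conj}, \eqref{tr2} with $p=2$ and Lemma \ref{cones}a), for small $r_{i+1}$ we also have
$$
\|H_iU_iH_i\|=\|\pi_{r_{i+1}}(\eta_i)\pi_{r_{i+1}}(\eta_i^{g_i})\|
\le\sup_\xi|\hat\eta_i(\xi)\hat\eta_i(\xi\circ\Ad g_i)|+\eps\le4\eps.
$$
Since $1-Q_i=\Lambda_{r_i}+H_i$, the four estimates add up to \eqref{pp}.
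\end{proof}

From now on $(g_i)$ is the sequence of Proposition \ref{key}.

\section{Moment and maximal inequalities}\label{ineq}

Fix an action with a spectral gap. It belongs to $\cA_N$ for all $N\ge N_0$, for some $N_0$. The constants $C$ below may depend on $N_0$, but not on the functions. For powers of two $b\le n$ let
$$D_{n,b}(f):=E\max_I|S_If|,$$
where $I$ runs over the dyadic intervals $[ab,(a+1)b)\cap\N$, $0\le a<n/b$.

\begin{proposition}\label{mom}
For real $f$,
\begin{gather}
\|S_nf\|_2\le Cn^{1/2}\|f\|_2,\label{I1}\\
D_{n,b}(f)\le C\big((nb)^{1/4}\|f\|_2+n^{1/4}\|f\|_4\big).\label{I2}
\end{gather}
For every finite family of disjoint events $\Gamma_a$ with $P(\Gamma_a)\le\delta$,
\begin{equation}\label{I3}
E\max_a|S_n\1_{\Gamma_a}|\le C(n^{1/2}\delta^{1/4}+n^{1/4}).
\end{equation}
\end{proposition}

\begin{proof}
We first work in one block $J=J_N$, $N\ge N_0$, of size $k$. Take random signs in \eqref{uncond}. Khintchine's inequality and duality give, for $p=4/3,2,4$,
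\begin{equation}\label{sq}
\Big\|\Big(\sum_{J}|Q_if|^2\Big)^{1/2}\Big\|_p\le C\|f\|_p,\qquad
\Big\|\sum_{J}Q_if_i\Big\|_p\le C\Big\|\Big(\sum_{J}|f_i|^2\Big)^{1/2}\Big\|_p.
\end{equation}
For $I\subset J$ we have $S_I=A_I+B_I+R_I$ on $L^2_0$, where
\begin{gather*}
A_I:=\sum_IQ_iU_i,\qquad B_I:=\sum_IU_iQ_i,\\
R_I:=\sum_I\big[(1-Q_i)U_i(1-Q_i)-Q_iU_iQ_i\big].
\end{gather*}
This imitates the row and column decomposition of the generators of a free group in the regular representation \cite{HP}.

{\bf Step 1. Second moments.} Let $f\in L^2_0$ and $e_I:=(\sum_I\|Q_if\|_2^2)^{1/2}$, so that $e_J\le C\|f\|_2$. By \eqref{sq} and \eqref{pp},
\begin{equation}\label{L2}
\begin{gathered}
\|A_If\|_2\le C|I|^{1/2}\|f\|_2,\qquad\|B_If\|_2\le|I|^{1/2}e_I,\\
\|R_If\|_2\le Ce_I+9|I|k^{-1}\|f\|_2.
\end{gathered}
\end{equation}
Thus $\sum_IU_i$ has norm at most $C|I|^{1/2}$ on $L^2_0$, and so has its adjoint $\sum_IU_i^{-1}$.

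{\bf Step 2. Fourth moments.} For any real $h\in L^4$ we have $(U_ih)^2=U_i(h^2)$. By \eqref{sq} and Step 1, applied to $h^2-Eh^2$,
$$\|A_Ih\|_4^2\le C\Big\|\sum_IU_i(h^2)\Big\|_2\le C\big(|I|\,\|h\|_2^2+|I|^{1/2}\|h\|_4^2\big).$$
The same argument applies to $B_I^*=\sum_IQ_iU_i^{-1}$. Hence
\begin{equation}\label{ros}
\|A_Ih\|_4+\|B_I^*h\|_4\le C\big(|I|^{1/2}\|h\|_2+|I|^{1/4}\|h\|_4\big).
\end{equation}

{\bf Step 3. Intervals.} Partition $J$ into $k/b$ intervals $I$ of length $b$, and let $Ef=0$. By \eqref{ros},
$$E\max_I|A_If|\le\Big(\sum_I\|A_If\|_4^4\Big)^{1/4}\le C\big((kb)^{1/4}\|f\|_2+k^{1/4}\|f\|_4\big).$$
Since $\sum_Ie_I^2=e_J^2$, \eqref{L2} gives
$$E\max_I|(B_I+R_I)f|\le\Big(\sum_I\|(B_I+R_I)f\|_2^2\Big)^{1/2}\le Cb^{1/2}\|f\|_2,$$
and $b^{1/2}\le(kb)^{1/4}$.

{\bf Step 4. Disjoint events.} Let $I\subset J$, $p_a:=P(\Gamma_a)$ and $f_a:=\1_{\Gamma_a}-p_a$. Then $\|f_a\|_p\le2p_a^{1/p}$ and $\sum p_a\le1$. As in Step 3,
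$$
E\max_a|A_If_a|\le C\Big(\sum_a(k^2p_a^2+kp_a)\Big)^{1/4}\le C(k^{1/2}\delta^{1/4}+k^{1/4}),
$$
and $E\max_a|R_If_a|\le C$. Partition $\Omega$ according to the first index $a$ at which $|B_If_a|$ is maximal, and let $q_a$ be the probabilities of the pieces. Let $h_a$ equal the sign of $B_If_a$ on the $a$-th piece and $0$ elsewhere. By \eqref{ros} and H\"older's inequality,
\begin{align*}
E\max_a|B_If_a|&=\sum_a\langle f_a,B_I^*h_a\rangle\le C\sum_ap_a^{3/4}\big(k^{1/2}q_a^{1/2}+k^{1/4}q_a^{1/4}\big)\\
&\le C(k^{1/2}\delta^{1/4}+k^{1/4}).
\end{align*}

It remains to sum over the blocks, whose sizes form a geometric progression. Centering $f$ at most doubles its norms. The indices below $2^{N_0}$ contribute at most $C\|f\|_2$ to \eqref{I1} and \eqref{I2}, and at most $C$ to \eqref{I3}. So Steps 1 and 4 give \eqref{I1} and \eqref{I3}. In \eqref{I2} the first interval $[1,b)$ is covered by \eqref{I1}. The other intervals partition the blocks with $b\le2^N<n$, and Step 3 applies.
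\end{proof}

\begin{proposition}\label{max}
For real $f\in L^2$, \ $E\max_{j\le n}|S_jf|\le Cn^{1/2}\|f\|_2$.
\end{proposition}

\begin{proof}
We use chaining with a truncation depending on the level, as in \cite{Os}. It is enough to bound $E\max_{j<n}|S_{[0,j)}f|$ for $n=2^N$ and $\|f\|_2=1$; intervals are intersected with $\N$. For $0\le\nu\le N$ put
$$b_\nu:=n2^{-\nu},\qquad a_\nu:=n^{1/2}2^{-\nu},\qquad f_\nu:=f\1_{\{|f|\le a_\nu\}},$$
and put $h_\nu:=f_\nu-f_{\nu+1}$ for $\nu<N$. The function $f-f_0$ contributes at most $2nE|f-f_0|\le2n^{1/2}$.

Let $j_\nu$ be $j$ rounded down to a multiple of $b_\nu$. Then $j_0=0$, $j_N=j$, and
$$
S_{[0,j)}f_0=\sum_{\nu=1}^NS_{[j_{\nu-1},j_\nu)}f_\nu+\sum_{\nu=0}^{N-1}S_{[j_\nu,j)}h_\nu.
$$
The interval $[j_{\nu-1},j_\nu)$ is empty or dyadic of length $b_\nu$. The interval $[j_\nu,j)$ lies in a dyadic interval $I$ of that length, so
$$|S_{[j_\nu,j)}h_\nu|\le\big|S_I(|h_\nu|)\big|+2b_\nu E|h_\nu|.$$
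Both $f_\nu$ and $|h_\nu|$ have $L^2$-norm at most $1$ and $L^4$-norm at most $a_\nu^{1/2}$. By \eqref{I2},
$$D_{n,b_\nu}(f_\nu)+D_{n,b_\nu}(|h_\nu|)\le Cn^{1/2}(2^{-\nu/4}+2^{-\nu/2}).$$
Also $b_\nu E|h_\nu|\le b_\nu a_{\nu+1}^{-1}Eh_\nu^2=2n^{1/2}Eh_\nu^2$, and $\sum Eh_\nu^2\le1$. Summation over $\nu$ completes the proof.
\end{proof}

\section{Generalizations of the Central Limit Theorem}\label{clt}

\subsection{On the CLT for group actions}

For an aperiodic transformation, the CLT fails for a generic centered function in $L^2$ \cite{Vo}. Positive results therefore usually restrict the function, or randomize the points, or let the points depend on the field.

The closest result of the first kind is due to Bj\"orklund and Gorodnik \cite{BG}. They prove the CLT for actions which are exponentially mixing of all orders, a property established for semisimple groups in \cite{BEG}. In particular, their Corollary 1.6 gives the CLT along lacunary times of a unipotent flow, for smooth compactly supported functions on a homogeneous space with strong spectral gap. The part of our proof which deals with smooth functions is an elementary argument of the same nature. What is new is the passage to arbitrary measurable functions under the classical moment conditions, with one sequence for all actions with a spectral gap. For this the unipotent direction is made to vary. Averages over large balls need not satisfy the CLT even on homogeneous spaces \cite{GR}.

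Results of the second kind include \cite{T,DT} and the limit theorems for random walks with a spectral gap \cite{FS,CL}. The third kind is represented by Aldous' subsequence principle \cite{Al}, in which the subsequence depends on the given random variables.

As for the method, frequency decompositions on Lie groups were used to prove spectral gap estimates in \cite{BIS}. Operators like $\pi_r(\kappa)$ are studied systematically in \cite{NV}.

\subsection{The Central Limit Theorem}

\begin{proposition}\label{fdd}
Let the action have a spectral gap, and let $f:\Omega\to\R^l$ be square integrable with covariance matrix $\Sigma$. Then the covariance matrix of $n^{-1/2}S_nf$ tends to $\Sigma$. The finite dimensional distributions of $n^{-1/2}S_{[nt]}f$, $0\le t\le1$, converge to those of the Wiener process with covariance matrix $\Sigma$.
\end{proposition}

\begin{proof}
By \eqref{I1} we may assume that the components of $f$ are smooth. If $h\in\cS_L$, then
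\begin{equation}\label{lip}
\|\pi(\exp y)U_jh-U_jh\|_2\le L\|\Ad g_j^{-1}\|\,|y|.
\end{equation}
By \eqref{cov}, the covariances of the components of $U_if$ and $U_jf$ are therefore at most $4^{-i}$ in absolute value, for all large $i$ and all $j<i$. This proves the first statement.

For the second we use the Cram\'er--Wold device. A linear combination of the coordinates under consideration has the form $n^{-1/2}\sum_{j\le n}U_jf_{n,j}$. Here the $f_{n,j}$ belong to a fixed finite set of real centered functions, contained in some $\cS_L$, $L\ge1$. The functions $h_j:=\exp(\sqrt{-1}\,f_{n,j}/\sqrt n)$ belong to $\cS_L$ and have modulus $1$.

Let $m\ge\max(L,2^{N_0})$. For $i\ge m$, \eqref{lip} shows that $\prod_{m\le j<i}U_jh_j\in\cS_{L_i}$. Applying \eqref{cov} for $i=n,n-1,\ldots,m$, we get
$$\Big|E\prod_{j=m}^nU_jh_j-\prod_{j=m}^nEh_j\Big|\le\sum_{i\ge m}4^{-i}.$$
The factors with $j<m$ tend to $1$ as $n\to\infty$, and $m$ is arbitrary. Hence the characteristic function has the same limit as for independent copies of $f$.
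\end{proof}

\subsection{Invariance principle}

\begin{proof}[Proof of (B) for actions with a spectral gap]
In view of Proposition \ref{fdd}, only tightness is needed. Let $f$ first be bounded, and let $n'$ be the least power of two exceeding $n$. An interval $I\subset[1,n]$ with $|I|\le\delta n$ is a disjoint union of dyadic intervals of lengths $b\le\delta n$, at most two of each length. By \eqref{I2},
$$
n^{-1/2}E\max_{|I|\le\delta n}|S_If|\le2n^{-1/2}\sum_{b\le\delta n}D_{n',b}(f)
\le C\delta^{1/4}\|f\|_2+C\frac{\log n'}{n^{1/4}}\|f\|_4.
$$
Letting $n\to\infty$ and then $\delta\to0$, we obtain tightness in $C[0,1]$.

Now let $f\in L^2$ and let $h$ be bounded. By Proposition \ref{max}, the expected uniform distance between the broken lines of $f$ and of $h$ is at most $C\|f-h\|_2$ for all $n$. Since bounded functions are dense in $L^2$, the convergence extends to $f$.
\end{proof}

\section{Empirical distributions}\label{emp}

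\subsection{The strong law and the Glivenko--Cantelli theorem}

\begin{proof}[Proof of (A) for actions with a spectral gap]
We follow Etemadi's argument \cite{Et}, with \eqref{I1} in place of pairwise independence. Let $f\ge0$ be integrable, $\alpha>1$ and $n_j:=[\alpha^j]$. Then
$$\sum_jn_jP(f>n_j)<\infty,\qquad\sum_jn_j^{-1}E[f^2\1_{\{f\le n_j\}}]<\infty.$$
By the first relation and the Borel--Cantelli lemma, a.s.\ for all large $j$ we have $U_if\le n_j$ for all $i\le n_j$. By the second relation and \eqref{I1}, $n_j^{-1}S_{n_j}(f\1_{\{f\le n_j\}})\to0$ a.s. Hence $n_j^{-1}\sum_{i\le n_j}U_if\to Ef$ a.s.

The partial sums increase with $n$, so a.s.\ all limit points of $n^{-1}\sum_{i\le n}U_if$ lie in $[\alpha^{-1}Ef,\alpha Ef]$. Let $\alpha\downarrow1$ along a sequence. A general $f\in L^1$ is a difference of two nonnegative functions.

For every distribution on $\R^l$ and every $\eps>0$, the indicators of the orthants $(-\infty,x]$ are covered by finitely many brackets of $L^1$-size $\eps$. The strong law for the endpoints of these brackets gives the Glivenko--Cantelli statement (see the proof of Theorem 2.4.1 in \cite{VW}).
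\end{proof}

\subsection{Convergence of the empirical processes}

\begin{proof}[Proof of (C) for actions with a spectral gap]
The marginal distribution functions of $F$ are continuous. Applying them to the components of $f$, we may assume that each component is uniform on $(0,1]$. Put $Z_n(x):=\sqrt n(F_n(x)-F(x))$, $x\in[0,1]^l$. The finite dimensional distributions converge by Proposition \ref{fdd}.

Let $x^{(m)}$ be $x$ with each coordinate rounded down to a multiple of $2^{-m}$. By Theorems 1.5.4 and 1.5.6 in \cite{VW}, it is enough to prove that
\begin{equation}\label{equi}
\lim_{m\to\infty}\limsup_{n\to\infty}E\sup_x|Z_n(x)-Z_n(x^{(m)})|=0.
\end{equation}

Let $N:=\lceil\log_2n\rceil>m$. A box of \emph{type} $(\nu_1,\ldots,\nu_l)$ is a product of half-open dyadic intervals of lengths $2^{-\nu_1},\ldots,2^{-\nu_l}$. The boxes of one type are disjoint, and $f$ falls into each of them with probability at most $2^{-\max\nu_j}$. By the binary expansion of the coordinates, $(0,x^{(N)}]\setminus(0,x^{(m)}]$ is a disjoint union of boxes, at most one of each type with $m<\max\nu_j\le N$. There are at most $(\nu+1)^l$ types with $\max\nu_j=\nu$. Applying \eqref{I3} to each type, we get
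$$
E\sup_x|Z_n(x^{(N)})-Z_n(x^{(m)})|\le C\sum_{\nu>m}(\nu+1)^l2^{-\nu/4}+C(N+1)^ln^{-1/4}.
$$

The event $\Gamma:=\{f\in(0,x]\setminus(0,x^{(N)}]\}$ is covered by $l$ events $\Gamma_j$, where $\Gamma_j$ says that the $j$-th component of $f$ lies in a certain dyadic interval of length $2^{-N}\le1/n$. Hence $|S_n\1_\Gamma|\le\sum_j(|S_n\1_{\Gamma_j}|+2)$. One more application of \eqref{I3} gives
$$E\sup_x|Z_n(x)-Z_n(x^{(N)})|\le Cl\,n^{-1/4}.$$
The last two estimates imply \eqref{equi}.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T1}]
We have proved (A), (B) and (C) for every action with a spectral gap. Conversely, suppose that (B) holds for some sequence and some action. By the Banach--Steinhaus theorem, $\|S_n\|_{L^2_0}=O(\sqrt n)$. If the action had no spectral gap, almost invariant vectors would give $\|S_n\|_{L^2_0}=n$ for all $n$.
\end{proof}

\section{Sampling on connected Lie groups}\label{groups}

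\begin{proof}[Proof of Theorem \ref{T2}]
1. We use Gaussian fields, as Connes and Weiss did in \cite{CW}. Let $\rho$ be the representation given by (F4), regarded as an orthogonal one. The Gaussian action of $\rho\oplus\rho\oplus\cdots$ is ergodic.

Given a scheme, choose $n_j\uparrow\infty$ with $k_{n_j}\ge16^j$. Choose compact sets $K_j$ which contain all the points $\tau_{n_j,i}$ with probability at least $1/2$. Choose unit vectors $v_j$ with $\|\rho(g)v_j-v_j\|\le1/2$ on $K_j$. The vector $(2^{-j}v_j)_{j\ge1}$ generates an ergodic centered Gaussian field with
$$EX(g)X(g')=\sum_j4^{-j}\langle\rho(g)v_j,\rho(g')v_j\rangle.$$
Conditionally on $\tau$, the left side of \eqref{univ} is centered Gaussian. For $n=n_j$, with probability at least $1/2$, its conditional standard deviation is at least $2^{-j-1}k_{n_j}^{1/2}\ge2^{j-1}$. So these random variables are not even tight.

2. Let $k_n=n$ and $\tau_{n,i}=\tau_i$, where the $\tau_i$ are independent with distributions $\beta^{*i}$. For an ergodic action, $\lambda:=\|\pi(\beta)\|_{L^2_0}<1$. Let $h:=\exp(\sqrt{-1}\,t(f-\mu)/\sqrt n)$. Conditionally on $\omega$, the variables $h(\tau_i^{-1}\omega)$ are independent with means $\pi(\beta)^ih(\omega)$. Therefore
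$$\Big|E\prod_{i=m}^nh(\tau_i^{-1}\omega)-(Eh)^{n-m+1}\Big|\le\sum_{i\ge m}\|\pi(\beta)^ih-Eh\|_2\le\sum_{i\ge m}\lambda^i.$$
As in Proposition \ref{fdd}, this gives \eqref{univ}.

Now let $K$ be a nontrivial compact quotient of $G$. The action of $G$ on $K$ with the Haar measure is ergodic. Let $\rho$ be a nontrivial irreducible orthogonal representation of $K$ and $v$ a unit vector. The field $X(g,\omega)=\langle\rho(g)v,\rho(\omega)v\rangle$ has mean $0$ and positive variance. For a non-random scheme, the sums in \eqref{univ} lie in a fixed finite dimensional space of bounded functions. In such a space a sequence bounded in probability is uniformly bounded. Every limit law thus has compact support, and \eqref{univ} fails.

3. Let $\mathfrak s$ be a Levi subalgebra of $\g$. Let $H$ be the closure of the connected normal subgroup corresponding to the ideal generated by $\mathfrak s$. The group $G/H$ is solvable and has (T). So it is compact, and hence trivial. Thus $H=G$, and in particular $\mathfrak s\ne0$.

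Let $S$ be the connected Lie subgroup with Lie algebra $\mathfrak s$, with its own Lie topology. The adjoint group of each simple factor of $\mathfrak s$ is a quotient of $G$, so it is noncompact and has (T). Thus $S$ has no compact factors and, by (F4), it has (T).

Take $u_0\in\mathfrak s$ as in \S\ref{constr}. It generates the same ideal of $\g$ as $\mathfrak s$ does. By (F1), a function in $L^2$ fixed by $S$ is fixed by $H=G$. So the restriction to $S$ of an ergodic action of $G$ is ergodic, and therefore has a spectral gap. Theorem \ref{T1}, applied to $S$, provides the required sequence.
\end{proof}

Statements (A)--(C), Slutsky's theorem and the continuous mapping theorem now give the usual confidence intervals and bands.

\begin{corollary}
Let $G$ and $(g_i)$ be as in Statement 3 of Theorem \ref{T2}, and let $X$ be any real ergodic field on $G$. Denote by $\bar X_n$ and $s_n^2$ the sample mean and variance of $X(g_1),\ldots,X(g_n)$. If $0<\sigma^2<\infty$, then $\sqrt n(\bar X_n-\mu)/s_n\Longrightarrow N(0,1)$. If $F$ is continuous, then
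$$P\{\sqrt n\sup_x|F_n(x)-F(x)|\le y\}\to\sum_{j=-\infty}^\infty(-1)^je^{-2j^2y^2},\qquad y>0.$$
\end{corollary}

\begin{remark}
The same points serve for all finite dimensional distributions. For fixed $h_1,\ldots,h_l\in G$, the field $(X(gh_1),\ldots,X(gh_l))$ is generated by the same action as $X$, so (A)--(C) apply to it.
\end{remark}

\begin{remark}
The sequence $(g_i)$ is very sparse, and our proof gives no explicit bound for the numbers $t_i$. The limit theorems hold for each field separately; we do not claim a rate common to all fields. We leave open the law of the iterated logarithm along $(g_i)$ and the analogue of Theorem \ref{T2} for discrete groups.
\end{remark}

\end{document}
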